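# Ports and dissipation limit the capacity of Markov jump classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic device can have many more tunable rates than it can use. We bound the number of binary tasks that a Markov jump network can perform in a finite run, when it is read through its final state and through net currents on untuned channels. Suppose that the rates are constant in time and that the input, preparation, and readout reach the tuned network through $R$ ports. The logarithm of the number of tasks is then at most $R(1+\Sigma)$, where $\Sigma$ is the entropy production, up to a noise-to-margin factor and logarithms. The hidden states and the number and range of the controls do not enter. A second bound covers interacting networks with time-dependent driving, with a logarithmic dependence on the number of states. At a fixed noise-to-margin ratio, a crossbar attains both bounds up to logarithms for $\Sigma$ up to order $R$. For stationary linear response under kinetic control, the optimal growth is only as the square root of the dissipation.

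*Introduction—*The capacity of a trainable physical system is usually estimated from its adjustable parameters [1,2]. Every added enzyme or tunnel barrier then seems to offer more room for tasks. Yet the information stored in these elements must reach the output through a limited interface, against thermal noise, and with a finite supply of free energy. How much of it can be used?

For Markov jump networks, Floyd *et al.* bounded stationary expressivity by the number of edges on which the inputs act [3]. Entropy production constrains the errors of such classifiers [4,5]. Aslyamov and Esposito connected it to the number $N_{\rm tasks}$ of labelings that one device can realize [6]. For $N_p$ kinetic controls with range $\Delta\theta$ and rate sensitivity $U_B$, they found

$$
\ln N_{\rm tasks}\le N_p\ln\Big(1+\frac{\Delta\theta\,U_B}{\gamma}\sqrt{V_{\max}\Sigma_{\max}/2}\Big). \tag{1}
$$

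Here $\gamma$ is the margin, and $V_{\max}$ and $\Sigma_{\max}$ bound the output variance and the entropy production. Equation (1) allows the capacity to grow without limit as hardware is added at fixed dissipation. For controls that change energies or forces, its counterpart also involves the dynamical activity.

Spectral sparsification suggests that much of this hardware is redundant. An undirected network can be replaced by one with few edges per node [7,8]. Related results treat directed walks [9,10], selected dynamical modes [11], and the compression of Markov chains [12]. The guarantees of Refs. [7–10] are expressed in norms tied to a stationary measure. They do not directly control a network that its input drives far from that measure.

In this Letter, we show that entropy production sets how far a driven network can be sparsified. This gives bounds on $N_{\rm tasks}$ that are free of $N_p$ and $\Delta\theta$ and apply to kinetic and energetic controls alike. A crossbar shows that their dependence on the interface and on dissipation is optimal up to logarithms. It also outperforms every ohmic network with the same interface, by a nearly quadratic factor in dissipation.

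*Devices and ports—*We consider a finite Markov jump process with reversible channels, in units where $k_B$ and the run time equal one. With $j_e$ the flux along the directed channel $e$, the entropy production is $\Sigma=\int_0^1dt\sum_{e>0}(j_e-j_{-e})\ln(j_e/j_{-e})$.

The device has a control setting $\theta$ and receives an input $x$ from a list $X$ of $N_{\rm data}$ inputs. Its channels are either *fixed* or *programmed*. Rates of fixed channels depend arbitrarily on $x$, but not on $\theta$. The observable is

$$
\mathcal Q=g(n_1)+\sum_{e\ {\rm fixed}}v_e\,\mathcal N_e,\qquad v_{-e}=-v_e, \tag{2}
$$

where $n_1$ is the final state and $\mathcal N_e$ counts jumps along $e$. The preparation, $g$, and $v$ may depend on $x$, but not on $\theta$.

Following Ref. [6], a task is a labeling $y:X\to\{\pm1\}$. We call it attainable if some setting gives, for every $x\in X$,

$$
y(x)\,(q-\eta)\ge\gamma,\qquad \operatorname{Var}\mathcal Q\le V_{\max},\qquad \Sigma\le\Sigma_{\max}. \tag{3}
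$$

Here $q=\mathbb E\mathcal Q$, and $\eta$ is a fixed threshold. The budgets apply only at the setting that performs the task. We write $\nu=1+V_{\max}/\gamma^2$ for the noise-to-margin ratio.

A *port* is a group of programmed transitions whose rates the input multiplies by a common factor. We treat two classes of devices with $R$ ports.

In class I, the rates are constant in time, and each state is *exposed* or *hidden*. The fixed channels, the preparation, and the support of $g$ involve only exposed states. Each port $a$ sits on an exposed state $n(a)$. Each end of a programmed channel is a port or a hidden state, and

$$
W_e=\begin{cases}k_e(\theta)f_a(x)&\text{out of port }a,\\ k_e(\theta)&\text{out of a hidden state.}\end{cases} \tag{4}
$$

The functions $k_e$ and $f_a$ are arbitrary. The networks of Ref. [3], run for a finite time, belong to this class. If $E$ edges are driven by the input, one state is prepared, and one is read, then $R\le4E+2$ at any network size.

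In class II, there are no hidden states, but one programmed reaction can occur in many *contexts* $\sigma$:

$$
n(a,\sigma)\to n(b,\sigma)\quad\text{at rate}\quad K_{ab}(\theta)f_{a\sigma}(t,x). \tag{5}
$$

The fixed rates may also depend on time. In a chemical network, ports are complexes, $\sigma$ lists the spectator molecules, and $f_{a\sigma}$ is the mass-action factor, possibly modified by interactions.

We collect the quantities that enter only logarithmically in one number $\Lambda\ge3$, and put $L=\ln\Lambda$. At the settings used in Eq. (3), $\Lambda$ must bound:

- $N_{\rm data}$, $R$, $\nu$, $1+\Sigma_{\max}$, and $|q|/\gamma$;
- the numbers of non-hidden states, fixed channels, and contexts;
- the fixed rates, the factors $f$, and the total rate constant out of each port;
- in class II, the Lipschitz constants in time of the fixed rates and of $f$.

No bound is placed on the number of hidden states or on their rates, and no rate is bounded from below. The symbol $C$ denotes universal constants.

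*Main results—*The first result is that every class I device obeys

$$
\ln N_{\rm tasks}\le C\,R\,(1+\Sigma_{\max})\,\nu^2L^4 . \tag{6}
$$

At fixed $\nu$, each unit of entropy production thus supports about one stored label per port, whatever lies behind the ports. The second result is that every class II device obeys

$$
\ln N_{\rm tasks}\le C\,R\,(1+\Sigma_{\max})\,\nu L^3 . \tag{7}
$$

If all labelings of $X$ are attainable, these inequalities bound $N_{\rm data}\ln2$. They complement Eq. (1), which remains better when there are few controls. In class II there are at most $R^2$ rate constants, and $L$ is at least the logarithm of the number of states. Equation (7) is therefore informative for many complexes and few molecules.

The third result concerns *ohmic* devices. By this we mean stationary linear response about equilibrium, with forces and readout weights only on fixed channels. The programmed conductances depend on $\theta$ alone, and the fixed ones on $x$ alone. Put $\chi=V_{\max}\Sigma_{\max}/\gamma^2$, using the long-time variance. Then

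$$
\ln N_{\rm tasks}\le C\,R\,(1+\sqrt\chi)\,L . \tag{8}
$$

Here $\Lambda$ bounds $N_{\rm data}$, $R$, $\chi$, and the nonzero eigenvalues of the port conductance matrix together with their inverses. The square root is the one known from spectral sketching [13]. End Matter D gives a short derivation in our setting.

*Counting by compression—*We prove Eqs. (6) and (7) by replacing each setting with a short record. Define

$$
\delta=\frac1{400\nu},\qquad \omega_0=\frac{20\delta}{\gamma},\qquad
\Omega=\{0\}\cup\{2^{-j}\omega_0:\ 0\le j\le\log_2\Lambda\}. \tag{9}
$$

Since $\omega_0^2V_{\max}\le\delta$, we have $|\mathbb Ee^{i\omega\mathcal Q}-e^{i\omega q}|\le\delta/2$ for $\omega\in\Omega$.

End Matter A–C assigns a record to every setting that satisfies Eq. (3). There are at most $\exp(CRm\nu L^3)$ possible records, where $m\le C\nu(1+\Sigma_{\max})L$ in class I and $m=1+\Sigma_{\max}$ in class II. The record, the input, and the frequency determine a number $\hat z$ with

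$$
|\hat z-e^{i\omega q(\theta,x)}|\le9\delta\qquad\text{for all }x\in X,\ \omega\in\Omega. \tag{10}
$$

Two settings that perform different tasks have $2\gamma\le|q-q'|\le2\Lambda\gamma$ on some input. If $\omega_0|q-q'|\le\pi$, then $|e^{i\omega_0q}-e^{i\omega_0q'}|\ge4\omega_0\gamma/\pi>18\delta$. Otherwise, some $\omega\in\Omega$ has $\pi/2<\omega|q-q'|\le\pi$, and the distance between the phases exceeds $\sqrt2$. By Eq. (10), the two settings cannot share a record. Counting records gives Eqs. (6) and (7).

*Why dissipation permits pruning—*The construction starts from the elementary inequality

$$
\dot\Sigma\ge4\sum_{e>0}\big(\sqrt{j_e}-\sqrt{j_{-e}}\big)^2. \tag{11}
$$

For each pair of ports $e=(a,b)$, counted once, and each $U\in\mathbb R^R$, put

$$
\xi_e=\sqrt{K_{ab}}\,U_a,\quad \xi_{-e}=\sqrt{K_{ba}}\,U_b,\quad d_e=\xi_e-\xi_{-e},\quad H(U)=\sum_ed_e^2. \tag{12}
$$

With $U_a=\sqrt{f_{a\sigma}p_{n(a,\sigma)}}$, the form $H$ is the contribution of one context to the sum in Eq. (11). It is quadratic even without detailed balance, and its coefficients do not depend on the input.

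The largest share that a pair can contribute is its leverage, $\ell_e=\max_Ud_e^2/H$. The leverages are the diagonal entries of an orthogonal projection of rank at most $R$, so $\sum_e\ell_e\le R$. Following Ref. [7], we keep each pair independently with probability $\min(1,s\ell_e)$ and divide both of its rates by that probability. This is a purely kinetic change, and it leaves about $sR$ pairs.

The pruned and original state distributions can be very different. We show that the outputs nevertheless agree when $s$ is proportional to the dissipation. The proof needs two facts: the sampling error is bounded by $H$ for *every* distribution, and the pruned dynamics keeps the accumulated $H$ small.

Hidden states require one more step. Dissipation limits how finely the output resolves the run time, so a coarse random clock suffices. Hidden excursions that fall between its ticks then act as direct transitions between ports.

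*Application: a programmable crossbar—*Divide the $R$ ports into blocks of $S$ rows and $S$ columns, where $2S$ divides $R$. Each port is one state. Within a block, row $i$ and column $j$ are joined by a channel with rate $k_{ij}\in[1/4,4]$ in both directions. The input names one of these $RS/2$ channels.

Two further states, a hub and a sink, are attached by fixed channels. For input $(i,j)$, put $\varepsilon=1/(100S)$ and take a rate $K=CS^2$. The hub exchanges with row $i$ at rate $K$ in both directions. Column $j$ jumps to the sink at rate $K$. All other states of the block jump to the hub at rate $K$. The reverses of these last two types of jump have rate $\varepsilon K$. The system starts in the hub, and $\mathcal Q$ indicates whether it ends in the sink.

End Matter E shows that $k_{ij}=4$ gives $q>3/4$ and $k_{ij}=1/4$ gives $q<1/4$, whatever the other rates. Every labeling is therefore attainable with $\gamma=1/4$ and $\nu=5$, and

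$$
\log_2N_{\rm tasks}=\frac{RS}2,\qquad \Sigma\le4S\ln(100S)+\ln4 . \tag{13}
$$

The device belongs to both classes, with $\Lambda$ polynomial in $R$. Hence Eqs. (6) and (7) are attained up to powers of $\ln R$, for $\Sigma_{\max}$ between a constant and order $R$.

In ohmic operation, a crossbar stores the same labels at $\chi\le20S^2$, which attains Eq. (8) up to its logarithm. Conversely, Eq. (8) shows that any ohmic device with these ports and this capacity needs $\chi\ge S^2/(CL^2)$ once $S\ge CL$. Equation (13) needs only $\chi=O(S\ln S)$. The saving arises because strong driving empties the unselected rows and so removes their noise.

*Conclusions—*For the devices considered here, capacity is limited by the product of interface size and entropy production, at a fixed noise-to-margin ratio and up to logarithms. Enlarging the hidden network of a class I device cannot overcome this limit. The linear growth with dissipation is attainable far from equilibrium, while ohmic devices achieve only its square root. We have not determined the optimal powers of $L$ and $\nu$. Occupation-time readouts, and hidden networks under time-dependent driving, also remain open.

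## References

[1] L. G. Wright and P. L. McMahon, arXiv:1908.01364.

[2] M. Stern, A. J. Liu, and V. Balasubramanian, arXiv:2306.12928.

[3] C. Floyd, A. R. Dinner, A. Murugan, and S. Vaikuntanathan, arXiv:2409.05827.

[4] Y. Hasegawa, arXiv:2605.24365.

[5] S. W. Chen and D. T. Limmer, arXiv:2608.23764.

[6] T. Aslyamov and M. Esposito, *Physical limits to stochastic classifiers*, arXiv:2610.20481.

[7] D. A. Spielman and N. Srivastava, SIAM J. Comput. **40**, 1913 (2011).

[8] J. Batson, D. A. Spielman, and N. Srivastava, SIAM J. Comput. **41**, 1704 (2012).

[9] M. B. Cohen *et al.*, arXiv:1611.00755.

[10] A. Ahmadinejad, J. Peebles, E. Pyne, A. Sidford, and S. Vadhan, arXiv:2301.13541.

[11] E. Fitz-Gibbon, M. Jerdee, Y. Zhang, R. Braun, and C. Moore, arXiv:2611.23176.

[12] M. Fornace and M. Lindsey, arXiv:2506.22918.

[13] A. Jambulapati and A. Sidford, arXiv:1711.00571.

[14] K. Ptaszyński, T. Aslyamov, and M. Esposito, Phys. Rev. Lett. **133**, 227101 (2024).

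[15] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).

[16] M. G. Azar, R. Munos, and H. J. Kappen, Mach. Learn. **91**, 325 (2013).

[17] A. B. J. Novikoff, Proc. Symp. Math. Theory Automata **12**, 615 (1962).

# End Matter

## A. Reduction to a port chain

*Port chains—*A port chain has transient sites, each with a stage in $\{0,\dots,M-1\}$, and one absorbing state at stage $M$. Its moves are of three kinds.

1. *Fixed moves* may carry weights $v$. They preserve the stage, except for a clock tick of rate $\mu\ge M$ at every site, which raises it by one.
2. *Paired moves* go from $n(a,\sigma)$ to $n(b,\sigma)$ at rate $K_{ab}f_{a\sigma}$, for $a\ne b$. They preserve the stage.
3. *One-way moves* leave $n(a,\sigma)$ at rate $w_af_{a\sigma}$ and raise the stage. An outcome drawn from a law $\mathsf p_a$, together with $\sigma$, determines the destination.

Only $K$, $w$, and $\mathsf p$ depend on the setting, and they do not depend on the input. Whatever their values, the mean remaining duration from any site is at most one.

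Let $P_n$ be the mean time spent at site $n$. Let $z_0$ be the mean of $e^{i\omega\sum v}$, with the sum taken along the trajectory. For a site vector $\rho\ge0$, define

$$
\mathsf H[\rho]=\sum_\sigma H(U^\sigma),\qquad U^\sigma_a=\sqrt{f_{a\sigma}\rho_{n(a,\sigma)}} .
$$

This functional is convex and homogeneous of degree one. For each setting satisfying Eq. (3), we construct a port chain with at most $m$ one-way moves per trajectory such that

$$
|z_0-e^{i\omega q}|\le2\delta,\qquad \mathsf H[P]\le4m \tag{A1}
$$

for all $x\in X$ and $\omega\in\Omega$. Its rates and its numbers of sites, contexts, and outcomes are at most $\Lambda^C$.

*Class II—*Take $\mu=M$, and let sites be pairs of a state and a stage. At stage $i$, freeze the rates at time $(i+1)/M$. Include the stage in the context, and give the last tick the weight $g$. There are no one-way moves.

The vectors $MP_{\cdot,i}$ are the implicit Euler iterates of the master equation with step $1/M$. The same holds with phases $e^{i\omega v}$ inserted in the generator. The generator's norm and Lipschitz constant are at most $\Lambda^C$. Taking $M$ to be a large power of $\Lambda$ makes the discretization errors smaller than any prescribed power of $1/\Lambda$. Equation (11) then gives $\mathsf H[P]\le\Sigma/4+1\le m$, and $|z_0-e^{i\omega q}|\le\delta$.

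*Time resolution in class I—*We need a version of the response inequality of Refs. [6,14] for characteristic functions. Let $z(T)=\mathbb Ee^{i\omega\mathcal Q}$ for a run of length $T\le1$. Given $n_t=n$, let $\phi_n(t)$ be the conditional mean of the phase factor accumulated so far. Let $\varphi_n(t)$ be that of the remaining factor, including $g$.

For $e:n\to n'$, put $c_e=e^{i\omega v_e}\phi_n-\phi_{n'}$ and $c'_e=e^{i\omega v_e}\varphi_{n'}-\varphi_n$. With $a_e=j_e+j_{-e}$, the forward and backward equations give

$$
\partial_t\sum_np_n|\phi_n|^2=-\sum_{e>0}a_e|c_e|^2,\qquad
\partial_t\sum_np_n|\varphi_n|^2=\sum_{e>0}a_e|c'_e|^2 .
$$

The time integrals of the two sums on the right are thus at most $1$ and $1-|z|^2$.

Since the rates are constant, $T\partial_Tz=\int_0^Tdt\sum_ej_e\phi_nc'_e$. Pairing $e$ with $-e$ bounds the integrand by $\sum_{e>0}(|j_e-j_{-e}|+a_e|c_e|)|c'_e|$. The Cauchy–Schwarz inequality and $\sum_{e>0}(j_e-j_{-e})^2/a_e\le\dot\Sigma/2$ yield

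$$
|T\partial_Tz|\le B\sqrt{1-|z|^2},\qquad B=1+\sqrt{\Sigma_{\max}/2}. \tag{A2}
$$

Let $u(T)=|z(T)-e^{i\omega q}|$, so that $1-|z|^2\le2u$ and $u(1)\le\delta/2$. For $T\ge1/2$, the slope of $\sqrt u$ is at most $\sqrt2B$ in magnitude. Hence $u\le\delta$ on $[1-\Delta,1]$, where $\Delta=\sqrt\delta/(5B)$.

Stop the device at the time $\tau$ of the $m$th tick of an independent Poisson clock, with

$$
M=m=\lceil CL/\Delta^2\rceil,\qquad \mu=m/(1-\Delta/2).
$$

For large $C$, Chernoff's bound gives $\Pr(\tau\notin[1-\Delta,1])\le\delta/4$ and $\mathbb E(\tau-1)_+\le\Lambda^{-3}$. Thus $|z_0-e^{i\omega q}|\le3\delta/2$.

*Eliminating hidden states—*Observe the stopped process only while it is in exposed states, and use the tick count as both stage and context. A last tick taken in an exposed state carries the weight $g$. Passages from port $a$ to port $b$ that contain no tick have rate $K_{ab}f_a$, where

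$$
K_{ab}=\sum_{\pi:a\to b}k_\pi,\qquad
k_\pi=\prod_{e\in\pi}k_e\prod_{y\in\pi}(\lambda_y+\mu)^{-1}.
$$

The paths $\pi$ have only hidden intermediate states $y$, and $\lambda$ denotes the total rate constant out of a hidden state or port. Passages with $a=b$ have no effect.

The remaining excursions are the one-way moves, with $w_a=\lambda_a-\sum_bK_{ab}$. Their outcome is the number of ticks, capped at $m$, and the exit port. An excursion that reaches stage $m$ is absorbed with weight zero, since $g$ vanishes on hidden states.

To bound $\mathsf H$, put $U_a=\sqrt{f_ap_{n(a)}(t)}$ and $u_y=\sqrt{p_y(t)}$. Take the programmed part of the sum in Eq. (11), and add $\mu\sum_yu_y^2$. The result is at most $\dot\Sigma/4+\mu$.

Now minimize this expression over the hidden variables $u$. Their coefficient matrix is positive definite with nonpositive off-diagonal entries, so its inverse has a convergent path expansion. With $\bar\pi$ the reversed path, the minimum is

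$$
\sum_a\lambda_aU_a^2-\sum_{a,b}\sum_{\pi:a\to b}\sqrt{k_\pi k_{\bar\pi}}\,U_aU_b\ \ge\ H(U).
$$

The inequality follows from $\lambda_a\ge\sum_bK_{ab}$ and $\sum_\pi\sqrt{k_\pi k_{\bar\pi}}\le\sqrt{K_{ab}K_{ba}}$.

So $H\le\dot\Sigma/4+\mu$ for $t\le1$, while $H\le\Lambda^3$ at all times. Each $P_{\cdot,i}$ is the integral of $p(t)$ against the probability of stage $i$. By convexity, $\mathsf H[P]\le\Sigma/4+\mu+1\le3m$.

*Regularization—*In both classes, add $\varepsilon_0$ to every $K_{ab}$ and $f_{a\sigma}$. Mix the preparation with a fraction $\varepsilon_0$ of the uniform law on sites. A coupling shows that $z_0$ and $P$ change by at most $\Lambda^C\varepsilon_0$, so $\mathsf H[P]$ changes by at most $\Lambda^C\sqrt{\varepsilon_0}$.

Taking $\varepsilon_0$ to be a sufficiently large power of $1/\Lambda$ establishes Eq. (A1). In addition, all $K_{ab}$, $f_{a\sigma}$, $P_n$, and $\ell_e$ are now at least $\Lambda^{-C}$.

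## B. Sampling estimates

Set

$$
\beta=\frac1{100},\qquad \alpha=\frac{\delta}{C_1Lm},\qquad s=\Big\lceil\frac{C_2L}{\alpha}\Big\rceil,
$$

where $C_1$ and then $C_2$ are taken large. Let $\kappa_e=1/\min(1,s\ell_e)$ for a retained pair, and $\kappa_e=0$ otherwise. Replace each law $\mathsf p_a$ by the empirical law of $s$ independent samples.

We use the matrix Bernstein inequality [15]. For independent centered symmetric $R\times R$ matrices with $\|X_e\|\le b$ and $\|\sum_e\mathbb EX_e^2\|\le v$,

$$
\Pr\Big(\Big\|\sum_eX_e\Big\|>\epsilon\Big)\le2R\exp\Big[-\frac{\epsilon^2}{2v+2b\epsilon/3}\Big].
$$

Let $\mathcal M$ be a nonnegative quadratic form, $Y_e$ linear maps, and $O_e$ symmetric matrices. Suppose that, for all $U$,

$$
|Y_eU|^2\le c_1\ell_e\mathcal M(U),\qquad \|O_e\|\le c_2,\qquad \sum_e|O_eY_eU|^2\le c_3\mathcal M(U).
$$

Work modulo the kernel of $\mathcal M$, in coordinates where $\mathcal M$ is the identity. Take $X_e=(\kappa_e-1)Y_e^\intercal O_eY_e$. Both $|\kappa_e-1|$ and $\mathbb E(\kappa_e-1)^2$ are at most $1/(s\ell_e)$. We may therefore use $b=c_1c_2/s$ and $v=c_1c_3/s$, and obtain

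$$
\Big|\sum_e(\kappa_e-1)(Y_eU)^\intercal O_eY_eU\Big|\le\epsilon\,\mathcal M(U)\quad\text{for all }U, \tag{B1}
$$

except with probability $2R\exp[-s\epsilon^2/(2c_1c_3+2c_1c_2\epsilon/3)]$. Each of the three estimates below fails with probability at most $CRe^{-s\alpha/C}$.

*Currents—*Fix $\Phi\in[-1,1]^R$, and write $\nabla_e\Phi=\Phi_b-\Phi_a$ for $e=(a,b)$. Then, for all $U$,

$$
\Big|\sum_e(\kappa_e-1)(\xi_e^2-\xi_{-e}^2)\nabla_e\Phi\Big|
\le\beta\Big[\alpha H(U)+\sum_e(\xi_e^2+\xi_{-e}^2)(\nabla_e\Phi)^2\Big]. \tag{B2}
$$

To prove this, put $\psi_e=\nabla_e\Phi/\sqrt\alpha$ and $\tau_e=\min(1,|\psi_e|)$. Define

$$
\mathcal M=\sum_e\big[d_e^2+\psi_e^2(\xi_e^2+\xi_{-e}^2)\big],\quad
Y_eU=\begin{pmatrix}d_e\\ \tau_e(\xi_e+\xi_{-e})\end{pmatrix},\quad
O_e=\frac{\psi_e}{2\tau_e}\begin{pmatrix}0&1\\1&0\end{pmatrix},
$$

with $O_e=0$ if $\psi_e=0$. The summand of Eq. (B1) is then $(\kappa_e-1)\psi_e(\xi_e^2-\xi_{-e}^2)$. Treating $|\psi_e|\le1$ and $|\psi_e|>1$ separately gives $c_2=1/\sqrt\alpha$ and $c_3=1/2$.

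It remains to find $c_1$. For a given $e=(a,b)$, set $y_c=\min(1,|\Phi_c-\Phi_a|/\sqrt\alpha)$ at every port $c$. This function lies in $[0,1]$ and changes by at most $|\psi_{e'}|$ across any pair $e'$. The componentwise product $yU$ therefore satisfies $H(yU)\le2\mathcal M(U)$.

Moreover, $d_e(yU)=-\tau_e\xi_{-e}$. By the definition of leverage, $\tau_e^2\xi_{-e}^2\le2\ell_e\mathcal M$. Exchanging $a$ and $b$ gives the same bound for $\xi_e$. Thus $c_1=9$, and Eq. (B1) with $\epsilon=\beta\sqrt\alpha$ proves Eq. (B2).

*Dissipation—*Fix a context, and let $\bar U$ be its port vector for the occupation $P$. Put $j_{\pm e}=\xi_{\pm e}(\bar U)^2$. Orient each pair so that $\mathcal A_e=\ln(j_e/j_{-e})\ge0$. By the regularization, $\mathcal A_e\le A$ for some $1\le A\le CL$. Define

$$
G_e=\mathcal A_e(1-e^{-\mathcal A_e}),\qquad \mathcal G(U)=\sum_eG_e\xi_e^2 .
$$

Then, for all $U$,

$$
\sum_e\kappa_ed_e^2\ge0.9\,H,\qquad \sum_e\kappa_eG_e\xi_e^2\le1.1\,\mathcal G+0.1\,H. \tag{B3}
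$$

The first inequality is Eq. (B1) with $Y_eU=d_e$, $O_e=1$, and $\mathcal M=H$.

For the second, put $t_e=(1-e^{-\mathcal A_e/2})\xi_e$. Elementary estimates give

$$
t_e^2\le G_e\xi_e^2\le6At_e^2. \tag{B4}
$$

We claim that $t_e^2\le5\ell_e(H+\mathcal G)$. It suffices to treat $U\ge0$, since taking absolute values preserves $\xi^2$ and does not increase $H$. With $y=U/\bar U$, every oriented pair $e'=(a',b')$ satisfies

$$
d_{e'}=t_{e'}+\sqrt{j_{-e'}}\,(y_{a'}-y_{b'}).
$$

For $e=(a,b)$, consider the truncated vector $U'=\bar U\min(y,y_a)$. The identity gives

$$
d_e(U')\ge t_e(U),\qquad |d_{e'}(U')|\le2t_{e'}(U)+|d_{e'}(U)|.
$$

The definition of $\ell_e$ proves the claim. Now apply Eq. (B1) with $Y_eU=\sqrt{G_e}\,\xi_e$, $O_e=1$, $\mathcal M=H+\mathcal G$, and $c_1=30A$. The stated failure probability follows from $\alpha\le1/L$.

*One-way moves—*Fix a function $J$ of the outcome with $|J|\le2$. The scalar Bernstein inequality shows that its empirical mean differs from $\mathbb E_{\mathsf p_a}J$ by at most

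$$
\beta\big(\mathbb E_{\mathsf p_a}J^2+\alpha\big). \tag{B5}
$$

## C. Output of the pruned chain

*Auxiliary killing—*Define rates $r_n\ge0$ by the identity $r\cdot\rho=\sum_\sigma\mathcal G(U^\sigma)$ for all $\rho\ge0$. Since $t_e(\bar U)=d_e(\bar U)$, Eqs. (A1) and (B4) give $r\cdot P\le24Am$.

For the analysis only, kill both the original and the pruned port chain at rate $\alpha r_n$. A killed trajectory contributes zero to the mean phase factor. For large $C_1$, the original chain is killed with probability at most $\alpha\,r\cdot P\le\delta$.

Let $z$ and $\tilde z$ be the mean phase factors of the killed original and killed pruned chains. By Eq. (A1),

$$
|z-e^{i\omega q}|\le3\delta,\qquad 1-|z|^2\le6\delta. \tag{C1}
$$

Let $\varphi_n$ be the mean remaining phase factor from site $n$ in the killed original chain. It equals one at absorption and zero after killing. It does not depend on the sampling.

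*Choice of the sample—*We require Eqs. (B2) and (B5) for the three functions $\operatorname{Re}\varphi$, $\operatorname{Im}\varphi$, and $|\varphi|^2$. In Eq. (B5), $J$ is the change of the function during the move. We also require Eq. (B3).

Over all inputs, frequencies, ports, and contexts, these are at most $\Lambda^C$ conditions. For large $C_2$, they all hold with probability above $1/2$. By Markov's inequality, at most $3sR$ pairs are retained with probability at least $2/3$. Fix a sample with both properties.

Let $W$ and $\tilde W$ be the original and pruned move rates. Summing over paired and one-way moves $n\to n'$, define

$$
\mathcal E(\phi,\rho)=\sum(\tilde W-W)\rho_n(\phi_{n'}-\phi_n),\qquad
\mathcal V(\phi,\rho)=\sum W\rho_n|\phi_{n'}-\phi_n|^2 .
$$

Let $\mathsf F[\rho]$ be the total one-way flux, which is the same for both sets of rates. For the three chosen functions and every $\rho\ge0$, Eqs. (B2) and (B5) give

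$$
|\mathcal E(\phi,\rho)|\le\beta\big(\alpha\mathsf H[\rho]+\alpha\mathsf F[\rho]+\mathcal V(\phi,\rho)\big). \tag{C2}
$$

Because this holds for every $\rho$, we may apply it to vectors that depend on the sample.

*Entropy balance—*From now on, $\rho$ denotes the mean occupation times of the killed pruned chain. Its killing probability is $\zeta=\alpha\,r\cdot\rho$. Let $\rho^\omega$ be the same occupation times weighted by the accumulated phase factor, and put

$$
\rho^\vartheta=\rho+\tfrac12\operatorname{Re}(e^{i\vartheta}\rho^\omega)>0 .
$$

Brackets denote the uniform average over $\vartheta\in[0,2\pi]$. Thus $\langle\rho^\vartheta\rangle=\rho$ and $\rho^\omega=4\langle e^{-i\vartheta}\rho^\vartheta\rangle$. Put $\mathsf D=\langle\mathsf H[\rho^\vartheta]\rangle+m$. We will show that

$$
\alpha\mathsf D\le\delta+3\zeta. \tag{C3}
$$

Let $h=\rho^\vartheta/P\le\Lambda^C$ on sites, and set $h=1$ after absorption or killing. Multiply the flux balance for $\rho^\vartheta$ by $\ln h$. Multiply the balance for $P$, in the unkilled original chain, by $1-h$. Sum over sites, add the two identities, and average over $\vartheta$. The following contributions then sum to zero.

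1. The preparation contributes the mean of $c\ln h+1-h$, where $c=1+\frac12\cos\vartheta$. This is at most one.

2. A fixed move of weight $v$ shifts $\vartheta$ by $\omega v$. With $y=h_n^{\vartheta+\omega v}$ and $y'=h_{n'}^\vartheta$, it contributes $WP_n\langle y\ln(y'/y)+y-y'\rangle\le0$.

3. Killing contributes $-\alpha\sum_nr_nP_n\langle h_n\ln h_n\rangle\le\alpha\,r\cdot P\le1$.

4. One-way moves contribute at most $m(\ln h_{\max}+2)\le CLm$. Here we use $-h\ln h\le1$ and the fact that each chain makes at most $m$ such moves.

5. A pair $e:n\to n'$, oriented as in Eq. (B3), contributes the average of
$$
\kappa_e(\xi_e^2-\xi_{-e}^2)\big[\mathcal A_e-\ln(\xi_e^2/\xi_{-e}^2)\big]+(1-e^{-\mathcal A_e})(\xi_e^2-e^{\mathcal A_e}\xi_{-e}^2),
$$
where $\xi$ is evaluated at $\rho^\vartheta$.

To bound the last contribution, we use

$$
\mathcal A_e(\xi_e^2-\xi_{-e}^2)_+\le d_e^2+2G_e\xi_e^2 .
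$$

For $\mathcal A_e\le1$, this follows from $2\mathcal A_e\xi_e|d_e|\le d_e^2+\mathcal A_e^2\xi_e^2$ and $\mathcal A_e^2\le2G_e$. For $\mathcal A_e\ge1$, it follows from $\mathcal A_e\le2G_e$.

The second term in item 5 is also at most $\mathcal A_e(\xi_e^2-\xi_{-e}^2)_+$. In addition, $(\xi_e^2-\xi_{-e}^2)\ln(\xi_e^2/\xi_{-e}^2)\ge4d_e^2$. The pair therefore contributes at most

$$
\kappa_e(-3d_e^2+2G_e\xi_e^2)+d_e^2+2G_e\xi_e^2 .
$$

By Eq. (B3), all pairs together contribute at most $-1.5\langle\mathsf H[\rho^\vartheta]\rangle+4.2\,r\cdot\rho$. Adding the five contributions gives $\mathsf D\le CLm+3\,r\cdot\rho$, with $C$ independent of $C_1$. This proves Eq. (C3) for large $C_1$.

*Variance and error—*We next bound $\mathsf V=\mathcal V(\varphi,\rho)$ by a total-variance argument, like those used for sampled decision processes [16]. Summed over all moves from $n$, including killing, the backward equation is $\sum W(e^{i\omega v}\varphi_{n'}-\varphi_n)=0$. It implies

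$$
\sum W\big(|\varphi_{n'}|^2-|\varphi_n|^2\big)=\sum W\,|e^{i\omega v}\varphi_{n'}-\varphi_n|^2 .
$$

Along the killed pruned chain, the mean total change of $|\varphi|^2$ is at most $1-|z|^2$. Hence

$$
\mathsf V+\mathcal E(|\varphi|^2,\rho)\le6\delta .
$$

We have $\mathcal V(|\varphi|^2,\rho)\le4\mathsf V$, and convexity gives $\mathsf H[\rho]+\mathsf F[\rho]\le\mathsf D$. Equation (C2) then yields

$$
\mathsf V\le7\delta+2\beta\alpha\mathsf D. \tag{C4}
$$

Subtracting the backward equations of the two killed chains gives the exact identity $\tilde z-z=\mathcal E(\varphi,\rho^\omega)$. Insert $\rho^\omega=4\langle e^{-i\vartheta}\rho^\vartheta\rangle$, and apply Eq. (C2) to the real and imaginary parts of $\varphi$. With Eqs. (C3) and (C4),

$$
|\tilde z-z|\le4\beta(2\alpha\mathsf D+\mathsf V)\le\tfrac12(\delta+\zeta). \tag{C5}
$$

At $\omega=0$, we have $\tilde z=1-\zeta$ and $z\ge1-\delta$. Equation (C5) therefore forces $\zeta\le3\delta$. Since $\zeta$ does not depend on $\omega$, it follows that $|\tilde z-z|\le2\delta$ at every frequency in $\Omega$.

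Removing the killing changes $\tilde z$ by at most $3\delta$. By Eq. (C1), the mean phase factor of the pruned chain is thus within $8\delta$ of $e^{i\omega q}$.

*The record—*Record the retained pairs with their new rate constants, the numbers $w_a$, and the sampled outcomes. All recorded rates are at most $\Lambda^C$. Round them to multiples of a sufficiently large power of $1/\Lambda$. By coupling, this changes the mean phase factor by at most $\delta$.

The record and the input determine the rounded chain. Its mean phase factor $\hat z$ satisfies Eq. (10). The record has at most $CsR$ entries, each with at most $\Lambda^C$ possible values. Since $s\le Cm\nu L^2$, there are at most $\exp(CRm\nu L^3)$ records, as claimed.

## D. Bound for ohmic devices

Eliminating the interior nodes leaves a graph Laplacian $\mathsf G(\theta)$ on the ports. For fixed conductances $g_e$ and forces $F_e$, define

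$$
\mathcal B(F)=\min_h\Big[\sum_{e\ {\rm fixed}}g_e(F_e-\nabla_eh)^2+h^\intercal\mathsf Gh\Big].
$$

Each channel is counted once, and $\mathcal B(v,F)$ denotes the associated bilinear form. The Onsager and Johnson–Nyquist relations read

$$
q=\mathcal B(v,F),\qquad \Sigma=\mathcal B(F),\qquad \operatorname{Var}\mathcal Q=2\mathcal B(v).
$$

Rescale $F$ and $v$ so that the budgets become $\mathcal B(F)\le1$ and $\mathcal B(v)\le1$. The margin is then at least $\epsilon=\min(1,\sqrt{2/\chi})$.

As in Ref. [13], we combine a coarse sparsifier with a first-order correction. Every Laplacian on $R$ vertices has a reweighted subgraph with $CR/\epsilon_1^2$ edges that preserves its quadratic form within relative error $\epsilon_1$ [8]. After rounding the weights, we obtain $\tilde{\mathsf G}$ from a list of size $\exp(CRL/\epsilon)$ such that

$$
\mathsf G=\tilde{\mathsf G}^{1/2}(1+\mathsf E)\tilde{\mathsf G}^{1/2},\qquad \|\mathsf E\|\le\epsilon_1=\sqrt\epsilon/4 .
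$$

Let $\tilde h$ be a minimizer for $\tilde{\mathcal B}$, the form built from $\tilde{\mathsf G}$, and put $y=\tilde{\mathsf G}^{1/2}\tilde h$. A change of $h$ that shifts $y$ by $d$ raises the unperturbed objective by at least $|d|^2$. Minimizing over $d$ gives

$$
-2\epsilon_1^2|y|^2\le\mathcal B-\tilde{\mathcal B}-y^\intercal\mathsf Ey\le0 .
$$

Apply this at $F\pm v$, where $|y_\pm|^2\le8$. By polarization,

$$
|q-\tilde q-\operatorname{tr}(\mathsf E\mathsf Z_x)|\le\epsilon/4,\qquad
\mathsf Z_x=\tfrac14(y_+y_+^\intercal-y_-y_-^\intercal).
$$

Both $\tilde q$ and $\mathsf Z_x$ are determined by $\tilde{\mathsf G}$ and $x$. The Frobenius norm of $\mathsf Z_x$ is at most $4$.

We encode $\mathsf E$ by the perceptron argument [17], starting from $\mathsf E'=0$. While some input has $|\operatorname{tr}[(\mathsf E-\mathsf E')\mathsf Z_x]|>\epsilon/2$, add $\pm\epsilon\mathsf Z_x/32$ to $\mathsf E'$, with the sign of that trace. Each step lowers $\|\mathsf E-\mathsf E'\|_F^2$ by at least $\epsilon^2/64$. This quantity starts at no more than $R\epsilon/16$, so there are at most $4R/\epsilon$ steps.

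The matrix $\tilde{\mathsf G}$, together with the inputs and signs used, determines every output within $3\epsilon/4$. It therefore determines the task. Counting these descriptions proves Eq. (8).

## E. Estimates for the crossbar

*Entropy production—*Give weight one to the hub, the sink, and row $i$. Give weight $\varepsilon$ to the other states of the selected block. All channels satisfy detailed balance for these weights, except the programmed channels of row $i$. Each of these has the residual force $\ln(1/\varepsilon)$.

The entropy production is the work of these forces plus the decrease in relative entropy to the normalized weights. The net flux from row $i$ to the columns is at most $4S$. The initial relative entropy is at most $\ln4$. This proves the bound in Eq. (13) for every $K$.

*Output—*Write the generator as $KW_0+W_1$, where $W_1$ contains the programmed channels and has $\ell_1$ operator norm at most $8S$. Under $W_0$, the states split into two groups: column $j$ with the sink, and the rest of the block with the hub.

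Within each group, every other state jumps at unit rate to the sink or the hub, whose escape rate is at most $1.02$. Thus $e^{tW_0}$ approaches its limit $\Pi$ at a rate independent of $S$. Duhamel's formula gives

$$
\|(1-\Pi)p(t)\|_1\le Ce^{-Kt/C}+CS/K .
$$

Consequently, $\Pi p$ follows the two-state generator $\Pi W_1\Pi$ up to an error $CS^2/K$. We choose $K$ to make the total error at most $0.01$.

In the two-state chain, the rate into the sink's group lies between $k_{ij}/2.02$ and $(k_{ij}+0.04)/2$. The return rate is at most $0.04$. For $k_{ij}=4$, the final sink probability is at least

$$
(1-e^{-1.98})\,e^{-0.04}/1.01>0.81 .
$$

For $k_{ij}=1/4$, it is at most $0.145$. Both cases meet the margin $1/4$ about $\eta=1/2$.

*Ohmic operation—*Use programmed conductances $g_{ij}\in\{1,3\}$, and tie every state of the block to the hub through a large conductance. Apply a force $F$ on the lead of row $i$, and measure the current in the lead of column $j$. As the lead conductances grow,

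$$
q\to g_{ij}F,\qquad \Sigma\to F^2\sum_{j'}g_{ij'}\le3SF^2,\qquad
\operatorname{Var}\mathcal Q\to2\sum_{i'}g_{i'j}\le6S .
$$

With threshold $2F$, the margin tends to $F$. Hence $\chi\le20S^2$ for sufficiently large lead conductances.
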